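# Capacity and Delay Scaling of Spectrum Aggregation with Static Users: A Cubic Law for Few Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest throughput that can be guaranteed to every static user of a cellular network that aggregates $N$ bands, each with its own independent Poisson layout of base stations (BSs). The network is interference limited and BSs are always on. A user is served by its nearest BS in one band at a time, and link rates adapt to position but not to fading. Let $M\to\infty$ be the mean number of BSs per band in the service area, and let the user-BS density ratio $\kappa$ satisfy $N\ln(2N)\ll\kappa\le M$. For $N\ll\ln M$, the capacity is asymptotic to $N^3/(c_\alpha\kappa\ln^2M)$, where $c_\alpha$ is given by a variational formula. Hence $N$ independently sited bands multiply the capacity by $N^3$, whereas $N$ co-located bands multiply it by $N$. In the same regime, at any fixed load below capacity, the optimal worst-user mean delay is of order $(\ln M)/N$. For larger $N$ the capacity grows first as $N^2$ and then as $N\ln N$, and both leading constants are determined.

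## I. Introduction

Spectrum aggregation gives a user more bandwidth. When the bands are deployed on different sites, it also gives the user a choice among several cell layouts. Chen et al. [1] analyzed such a system, with $N$ independent Poisson layouts and nearest-BS association in each band. They reduce the network to one typical queue by appealing to two averaging mechanisms, user mobility and hopping between bands. The resulting capacity does not depend on the size of the network and shows diminishing returns in $N$.

Many users do not move. This paper asks what the second mechanism achieves without the first: *how much throughput can $N$ independent bands guarantee to all static users, and how many bands does it take to remove the dependence on network size?*

The capacity of multi-band Poisson networks has mostly been studied for a typical user, following [2]. Sankararaman, Cho and Baccelli [3] optimize the association of one user among independent layouts and leave load coupling between users open. Kibiłda et al. [4] evaluate coverage and mean rate under operator sharing. Lin, Andrews and Ghosh [5] find that the mean rate is typically largest when every tier uses every band. Combes and Altman [6] find that hard frequency reuse increases the mean cell load.

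With static users, stability depends on the worst cells. Błaszczyszyn, Jovanovic and Karray [7] observe that an infinite Poisson network has unstable cells at every positive traffic level. Two ingredients of a heavily loaded cell have been studied separately: large Voronoi cells [8] and the lower tail of the signal-to-interference ratio [9]. The load involves both together. Geometric versions of the power of two choices [10] do not apply directly, because there each choice is made at a fresh random location. To our knowledge, the capacity considered here has not been determined before, even in order of magnitude.

Under the assumptions of Section II, and with $\ell=\ln M$, the contributions are as follows.

- The per-user capacity limit $C_N$ satisfies
$$
\kappa C_N\sim\begin{cases}
N^3/(c_\alpha\ell^2), & N\ll \ell,\\[2pt]
\bar r\,N^2/\ell, & \ell\ll N\ll \ell\ln\ell,\\[2pt]
\frac{\alpha}{2}\,N\ln N, & N\gg\ell\ln\ell,
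\end{cases}\tag{1}
$$
where $\alpha$ is the path loss exponent and $\bar r$ is the mean link rate. The order of $C_N$ is also found at the two transitions.
- For $N\ll\ell$ and a fixed load below capacity, the optimal worst-user mean delay is of order $\ell/N$. This order is attained without any handover.
- For $N\ll\ell$, independent siting outperforms co-location by a factor $N^2$. It outperforms the use of all bands at all sites by a factor $N$.

Section II gives the model and Section III the method. Sections IV and V treat few and many bands, respectively. Section VI compares deployments, and Section VII concludes.

## II. System Model

### A. Spatial interference model

The BSs of band $n\in\{1,\dots,N\}$ form a Poisson point process (PPP) $\Phi_n$ of unit intensity on $\mathbb R^2$. The users form a PPP $\Psi$ of intensity $\kappa$ on a square $Q$ of area $M$. All these processes are independent and fixed in time. Each band has unit bandwidth, and rates are in nats per second.

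All BSs transmit constantly with equal power. Noise is neglected and the path loss exponent is $\alpha>2$. As in the numerical study of [1], every BS is always available to the traffic considered.

Let $b_n(x)$ be the point of $\Phi_n$ nearest to $x$, and let $V_n(x)$ be its Voronoi cell. The interference-to-signal ratio at $x$ is
$$
J_n(x)=\sum_{y\in\Phi_n\setminus\{b_n(x)\}}k_y,\qquad k_y=\frac{|x-b_n(x)|^\alpha}{|x-y|^\alpha}\le1 .
$$
Unless stated otherwise, the results hold for each of the two link rates
$$
r_n(x)=\ln\Big(1+\frac1{J_n(x)}\Big)\qquad\text{and}\qquad r_n(x)=\int_0^\infty\frac{1}{1+\theta}\prod_y\frac1{1+\theta k_y}\,d\theta .
$$
The first is the rate without fading. The second is the ergodic rate under Rayleigh fading when the scheduler does not observe the fades.

### B. Access protocol

In band $n$, user $x$ can be served only by $b_n(x)$. A BS serves one user at a time, and a user occupies one band at a time. The fractions of time $t_{x,n}\ge0$ must therefore satisfy
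$$
\sum_n t_{x,n}\le1\ \text{ for each user }x,\qquad \sum_{x:\,b_n(x)=b}t_{x,n}\le1\ \text{ for each }n\text{ and }b\in\Phi_n. \tag{2}
$$
These constraints define a bipartite matching polytope, so every solution can be realized by time sharing. The capacity limit is
$$
C_N=\max_{t}\ \min_{x\in\Psi}\ \sum_n t_{x,n}r_n(x).
$$

### C. Temporal queueing model

Each user receives an independent Poisson stream of sessions with i.i.d. sizes of mean $\bar L$, amounting to $C$ nats per second. All queues can be stabilized if $C<C_N$. They cannot be if $C>C_N$, since long-run time fractions obey (2). Let $D_N(C)$ be the infimum, over scheduling policies, of the largest mean session delay among the users.

Throughout, $\alpha$ is fixed, $M\to\infty$, and $N$ and $\kappa$ depend on $M$ subject to
$$
\frac{\kappa}{N\ln(2N)}\to\infty,\qquad \kappa\le M. \tag{3}
$$
Fixed $N$ is allowed. We write $a\ll b$ for $a/b\to0$, and $X\sim a$ when $X/a\to1$ in probability. "With high probability" (w.h.p.) means with probability tending to one. Discs $B(x,\varrho)$ are closed.

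## III. Methodology and Preliminaries

### A. Overall methodology

The following heuristic guides the proofs. A cell of area of order $y$ has probability $e^{-\Theta(y)}$. Most of its users have rates of order $1/y$, so its load is of order $y^2$. A region is a bottleneck only if most bands are bad there together. The rarest event that occurs in $Q$ has probability about $e^{-\ell}$, which allows $y$ of order $\ell/N$ in each band. Each of the $N$ bands then supplies a per-user throughput of order $(N/\ell)^2/\kappa$.

To make this exact, we bound the tail of the cell load with its sharp exponent. We then show that, somewhere in $Q$, all bands have nearly the same extremal cell. The exponent is expressed through relative entropy, as is standard for Poisson large deviations; see [11] for a wireless application.

### B. Bounds on rate and capacity

**Lemma 1.** *Both link rates satisfy $J\le 1/r\le 1+J$ and $|r-\ln(1+1/J)|\le1$.*

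*Proof.* Without fading this is elementary. With fading, let $P(\theta)=\prod_y(1+\theta k_y)^{-1}$. Since $0\le k_y\le1$,
$$
e^{-\theta J}\le P(\theta)\le\min\{(1+\theta)^{-J},(\theta J)^{-1}\}.
$$
Together with $(1+\theta)^{-1}\ge e^{-\theta}$, this gives $1/(1+J)\le r\le1/J$. For the second claim, use $1-\theta J\le P\le 1$ on $[0,1/J]$ and $0\le P\le(\theta J)^{-1}$ beyond. ∎

If $d_1\le d_2$ are the distances from $x$ to its two nearest BSs in band $n$, it follows that
$$
r_n(x)\le 2+\alpha\ln(d_2/d_1). \tag{4}
$$
For fixed $x$, the ratio $(d_1/d_2)^2$ is uniform on $[0,1]$. Hence $\bar r=\mathbb E\,r_n(0)$ is finite. For Rayleigh fading and $\alpha=4$, $\bar r\approx1.49$ [2].

**Lemma 2.** *For any weights $w(x)\ge0$,*
$$
C_N\sum_{x\in\Psi}w(x)\le\sum_n\sum_{b\in\Phi_n}\ \max_{x\in\Psi:\,b_n(x)=b}w(x)r_n(x),
$$
*where an empty maximum is zero.*

*Proof.* Take an optimal $t$, multiply $C_N\le\sum_nt_{x,n}r_n(x)$ by $w(x)$, sum over $x$, and apply the BS constraints in (2). ∎

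### C. The constant $c_\alpha$

For a nonempty compact convex set $U$, let $F(U)=\bigcup_{x\in U}B(x,|x|)$. If $U$ lies in the interior of the cell of a BS at the origin, then $F(U)$ contains no other BS.

Call $(U,f)$ *admissible* if $f:\mathbb R^2\to[0,\infty)$ is measurable and vanishes on $F(U)$. The function $f$ represents the density of interferers. With $\varphi(u)=u\ln u-u+1$, put
$$
H(f)=\int\varphi(f(y))\,dy,\qquad G(U,f)=\int_U\int\frac{|x|^\alpha}{|x-y|^\alpha}f(y)\,dy\,dx,
$$
$$
c_\alpha=\sup\{G(U,f):\ (U,f)\text{ admissible},\ H(f)\le1\}. \tag{5}
$$
Dilation by a factor $a$ multiplies $H$ by $a^2$ and $G$ by $a^4$. Thus $G\le c_\alpha H^2$ for all admissible pairs.

**Lemma 3.** *We have $0<c_\alpha\le1+4/(\alpha-2)$. Moreover, let $g(y)=\int_U|x|^\alpha|x-y|^{-\alpha}dx$ outside $F(U)$ and $g=0$ on $F(U)$. For a unit PPP $\Phi$ and $t>0$,*
$$
\mathbb P\Big(\Phi\cap F(U)=\emptyset,\ \sum_{y\in\Phi}g(y)\ge t\Big)\le e^{-\sqrt{t/c_\alpha}} .
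$$

*Proof.* A small disc $U$ centered at the origin, with $f=1$ outside $F(U)$, shows that $c_\alpha>0$.

If $H(f)\le1$, then $\pi|x|^2\le|F(U)|\le1$ on $U$, so $|U|\le1$. For $0\le v\le1$, Young's inequality gives $uv\le\varphi(u)+e^v-1\le\varphi(u)+2v$. Also,
$$
\int_{|y-x|>|x|}\frac{|x|^\alpha}{|x-y|^\alpha}\,dy=\frac{2\pi|x|^2}{\alpha-2}. \tag{6}
$$
These facts give the upper bound on $c_\alpha$.

The function $g$ is bounded and integrable, and we may assume $|U|>0$. Let $\theta\ge0$ be the least number with $\int ge^{\theta g}\ge t$. Set $f=e^{\theta g}$ outside $F(U)$ and $f=0$ on it. Then $\theta t=\theta\int fg$, so the Chernoff bound for the probability is
$$
\exp\Big(-|F(U)|-\theta t+\int(e^{\theta g}-1)\Big)=e^{-H(f)} .
$$
Finally, $t\le G(U,f)\le c_\alpha H(f)^2$. ∎

## IV. Capacity-Delay Analysis with Few Bands

In this section $N\ll\ell$, and we write $s=\ell/N\to\infty$.

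### A. Useful lemmas

Fix a square grid of side $h\ge1$. For a cell $V$ of band $n$, define its load by
$$
Z(V)=h^2\sum_{S:\,S\cap V\neq\emptyset}\ \sup_{S\cap V}(1+J_n),
$$
where $S$ ranges over the grid squares. Let $Y_n(S)$ be the maximum of $\sqrt{Z(V)/c_\alpha}$ over the cells of band $n$ that meet $S$. Let $A_n(S)$ be the squared radius of the smallest disc concentric with $S$ that contains these cells.

**Lemma 4.** *For each $\epsilon\in(0,1)$ there is $y_\epsilon$, depending only on $\epsilon$ and $\alpha$, such that for all $y\ge y_\epsilon h^2$,*
$$
\mathbb P(Y_n(S)>y)\le e^{-(1-\epsilon)y},\qquad \mathbb P(A_n(S)>y)\le e^{-y/20}.
$$

*Proof.* See Appendix I. ∎

**Lemma 5.** *For each $\epsilon\in(0,1)$ there is $a>0$ such that, w.h.p., some set of users $\Psi'$ and weights $w\ge0$ on $\Psi'$ satisfy the following.*

1. *In each band, all users of $\Psi'$ have the same nearest BS.*
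2. *$J_n(x)\ge w(x)$ for all $x\in\Psi'$ and all $n$.*
3. *$\sum_{\Psi'}w\ge(1-\epsilon)^3c_\alpha\kappa s^2$ and $\max_{\Psi'} w\ge as$.*

*Proof.* See Appendix II. ∎

### B. Capacity limit

**Proposition 1.** *If (3) holds and $N\ll\ell$, then*
$$
C_N\sim\frac{N^3}{c_\alpha\kappa\ell^2}.
$$
*In particular, $C_N/C_1\to N^3$ in probability for every fixed $N$ and every $\alpha>2$.*

*Proof.* Use the weights of Lemma 5, extended by zero, in Lemma 2. Each band contributes one BS, and $w(x)r_n(x)\le1$ by Lemma 1. Hence $(1-\epsilon)^3c_\alpha\kappa s^2C_N\le N$ w.h.p., which is the upper bound.

For the lower bound, take $h^2=\max\{1,\ell/\sqrt{\kappa N}\}$. Then $Nh^2\ll\ell$ and $\kappa h^2\gg\ell$. There are $O(M)$ grid squares meeting $Q$. By the Poisson Chernoff bound, w.h.p. each holds at most $(1+\epsilon)\kappa h^2$ users.

Lemma 4 and the independence of the bands give
$$
\mathbb E\exp\Big(\gamma\sum_nY_n(S)\Big)\le e^{O(Nh^2)}=M^{o(1)}
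$$
for every fixed $\gamma\in(0,1)$. The same holds for $A_n(S)$ when $\gamma<1/20$. By Markov's inequality and a union bound, w.h.p. every square meeting $Q$ satisfies
$$
\sum_nY_n(S)\le(1+\epsilon)\ell,\qquad\sum_nA_n(S)\le21\ell. \tag{7}
$$

Let each BS give the same throughput to all users in its cell, namely
$$
u_n(x)=\frac1{(1+\epsilon)\kappa Z(V_n(x))},\qquad t_{x,n}=\frac{u_n(x)}{r_n(x)}.
$$
The BS constraints hold because $1/r_n\le1+J_n$ and each square holds at most $(1+\epsilon)\kappa h^2$ users. Since $Z(V_n(x))\ge h^2(1+J_n(x))$, we also have
$$
t_{x,n}\le\frac1{\kappa h^2}\ll\frac1\ell, \tag{8}
$$
so the user constraints hold.

For a user $x\in S$ and any set $I$ of bands, convexity of $y^{-2}$ and (7) give
$$
\sum_{n\in I}u_n(x)\ge\frac{1}{(1+\epsilon)c_\alpha\kappa}\sum_{n\in I}\frac1{Y_n(S)^2}\ge\frac{|I|^3}{(1+\epsilon)^3c_\alpha\kappa\ell^2}. \tag{9}
$$
Taking $I$ to be all bands completes the proof. ∎

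### C. Delay

**Proposition 2.** *Assume (3) and $N\ll\ell$. Fix $\beta\in(0,1)$ and let $C=\beta N^3/(c_\alpha\kappa\ell^2)$. There are constants $a,a'>0$, depending only on $\alpha$ and $\beta$, such that w.h.p.*
$$
a\,\frac{\bar L\ell}{N}\le D_N(C)\le a'\,\frac{\bar L\ell}{N}.
$$
*The upper bound is achieved by attaching each user permanently to one BS and using processor sharing.*

*Proof.* By Lemmas 1 and 5, some user has rate at most $1/(as)$ in every band. It occupies one band at a time, which gives the lower bound.

For the upper bound, condition on the distance $d_1$ from a fixed point to its nearest BS. By (6), for $0<\theta\le1$,
$$
\mathbb E[e^{\theta J}\mid d_1]\le\exp\big(4\theta\pi d_1^2/(\alpha-2)\big).
$$
Since $\pi d_1^2$ is exponential, $J$ has a finite exponential moment. Hence $\mathbb P(\sum_nJ_n(x)>a_0\ell)\le M^{-3}$ for a constant $a_0$. The mean number of users is at most $M^2$, so w.h.p.
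$$
\sum_nJ_n(x)\le a_0\ell\quad\text{for all }x\in\Psi. \tag{10}
$$

Choose $\epsilon>0$ with $((1-\epsilon)/(1+\epsilon))^3\ge\sqrt\beta$. By (10), the set $I(x)=\{n:J_n(x)\le a_0s/\epsilon\}$ has at least $(1-\epsilon)N$ elements. Split the traffic of $x$ over $I(x)$ in proportion to $u_n(x)$. By (9), band $n$ receives at most $\sqrt\beta\,u_n(x)$, so every BS has utilization at most $\sqrt\beta$.

We now use the rounding theorem of Lenstra, Shmoys and Tardos [12]. Suppose that jobs are fractionally assigned to machines with loads at most $T$, using only job-machine pairs of size at most $p$. The theorem gives an integral assignment that uses only pairs of size at most $p$ and has loads at most $T+p$.

Here the jobs are users, and the pair $(x,b_n(x))$ has size $C/r_n(x)$. We may take
$$
p=C(1+a_0s/\epsilon)=O\big(N/(\kappa s)\big)\to0 .
$$
Each user is thus attached to a single BS with $1/r\le1+a_0s/\epsilon$, and each BS has utilization $\rho\le\sqrt\beta+o(1)$. In an M/G/1 processor sharing queue, a job with service requirement $v$ has mean sojourn time $v/(1-\rho)$ [13]. Every user therefore has mean delay $O(\bar Ls)$. ∎

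### D. The special case of a fixed target rate

In [1], all transmissions use one rate $R$, and only users in coverage are served. Without fading, this restriction costs at most a constant factor.

**Corollary 1.** *Assume (3), $N\ll\ell$ and no fading. Replace $r_n(x)$ by $R\,\mathbf 1\{r_n(x)\ge R\}$. The capacity, optimized over $R$, is w.h.p. within constant factors of $N^3/(\kappa\ell^2)$.*

*Proof.* The upper bound follows from Proposition 1. For the lower bound, take $R=1/(1+4a_0s)$. By (10) and Lemma 1, each user is in coverage in at least $3N/4$ bands. By (7), its grid square has $A_n(S)\le84s$ in at least $3N/4$ bands. In these bands its cell holds at most $a_1\kappa s$ users, for a constant $a_1$.

Let every BS with at most $a_1\kappa s$ users give the time fraction $1/(a_1\kappa s)$ to each of them. This satisfies (2). Each user receives at least $NR/(2a_1\kappa s)$, which is of order $N^3/(\kappa\ell^2)$. ∎

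## V. Capacity Limit and Scaling with Many Bands

Put $K=N/\ell$ and $\nu=\frac\alpha2\ln N$. When $K\to\infty$, most users have a BS very close by in some band, with rate about $\nu$. This is analogous to the multi-user path loss diversity studied in [14]. The remaining obstacle is a small hole that contains no BS of any band.

**Proposition 3.** *Assume (3) and $K\to\infty$. For all fixed $\sigma,\epsilon\in(0,1)$, w.h.p.*
$$
(1-\epsilon)\Big(\frac1{\sigma\nu}+\frac1{\varphi(\sigma)\bar rK}\Big)^{-1}\le\frac{\kappa C_N}{N}\le(1+\epsilon)\min\{\nu,\bar rK\}.
$$

*Proof.* The lower bound is proved in Appendix III.

*The bound by $\nu$.* Give weight one to each user that satisfies three conditions:

- it is farther than $\ell$ from the boundary of $Q$;
- all $N$ of its serving BSs are within distance $\ell$;
- all of its rates are at most $(1+\epsilon)\nu$.

Give weight zero to the other users. The second condition fails with probability at most $Ne^{-\pi\ell^2}$. By (4), the third fails with probability $O(N^{-\epsilon})$. So w.h.p. $(1-o(1))\kappa M$ users have weight one. They can be served only by the $(1+o(1))NM$ BSs in $Q$. Lemma 2 gives $\kappa C_N/N\le(1+\epsilon+o(1))\nu$.

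*The bound by $\bar rK$.* Let $\pi\varrho^2=(1-\epsilon)/K$, and pack $Q$ with order $MK$ disjoint discs of radius $\varrho$. Call a disc *empty* if it contains no BS of any band. These events are independent and have probability $M^{-1+\epsilon}$. The number of empty discs therefore has a mean tending to infinity, and w.h.p. it exceeds half of that mean.

Condition on the disc $B(0,\varrho)$ being empty, and let $B'=B(0,(1-\epsilon)\varrho)$. The variables
$$
T_n=\sum_{V:\,V\cap B'\ne\emptyset}\ \sup_{V\cap B'}r_n,
$$
where $V$ ranges over the cells of band $n$, are then i.i.d.

Let $d_1\le d_2$ be the two smallest distances from the origin to $\Phi_n$. For $x\in B'$ and any BS $y$, we have $\epsilon|y|\le|x-y|\le2|y|$. So every BS serving $B'$ lies in $B(0,3d_1)$, and (4) gives
$$
T_n\le\Phi_n(B(0,3d_1))\Big(2+\alpha\ln\frac{2d_2}{\epsilon d_1}\Big).
$$
Here $\pi d_1^2=\pi\varrho^2+E_1$ and $(d_2/d_1)^2\le1+E_2/E_1$, with $E_1,E_2$ independent standard exponentials. Given $d_1$, the first factor is one plus a Poisson variable of mean $8\pi d_1^2$. Thus $\mathbb ET_n^2$ stays bounded as $\varrho\to0$.

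Realize the conditioning by deleting the points of a fixed PPP from $B(0,\varrho)$. For small $\varrho$, nothing is deleted and $B'$ lies in one cell. Since $r_n$ is continuous at the origin, $T_n\to r_n(0)$ almost surely. By uniform integrability, $\mathbb ET_n\to\bar r$. By Chebyshev's inequality, $\sum_nT_n\le(1+\epsilon)\bar rN$ with conditional probability $1-o(1)$.

The expected number of empty discs violating this bound is therefore negligible compared with the expected number of empty discs. So w.h.p. some empty disc satisfies it. Select such a disc using only the BSs. W.h.p. its inner disc holds at least $(1-\epsilon)^4\kappa/K$ users. Lemma 2, with weight one on these users, gives
$$
(1-\epsilon)^4\kappa C_N/K\le(1+\epsilon)\bar rN .
$$
Since $\epsilon$ is arbitrary, both upper bounds follow. ∎

**Corollary 2.** *Under (3), the three asymptotic formulas in (1) hold. For every sequence satisfying (3), the ratio of $\kappa C_N$ to*
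$$
\min\{N^3/\ell^2,\ N^2/\ell,\ N\ln(2N)\}
$$
*and its reciprocal are bounded in probability.*

*Proof.* The first line of (1) is Proposition 1. If $\ell\ll N\ll\ell\ln\ell$, then $K\ll\nu$, and we let $\sigma\downarrow0$ in Proposition 3 after $M\to\infty$. If $N\gg\ell\ln\ell$, then $K\gg\nu$, and we let $\sigma\uparrow1$.

For the last claim, pass to a subsequence on which $K$ converges in $[0,\infty]$. The limits $0$ and $\infty$ are covered by Propositions 1 and 3. For any other limit, note that adding bands cannot reduce the capacity. Comparison with $\lfloor\ell/\omega\rfloor$ and $\lceil\omega\ell\rceil$ bands shows that w.h.p.
$$
\frac{\ell}{2c_\alpha\omega^3}\le\kappa C_N\le2\bar r\omega^2\ell
$$
whenever $\omega\to\infty$ slowly enough. As $\omega$ may grow arbitrarily slowly, the claim follows. ∎

## VI. Discussions

### A. Where the bands should be deployed

Let $C^{\rm co}_N$ be the capacity when all $N$ bands use the same sites $\Phi_1$. Let $C^{\rm all}_N$ be the capacity when every site of $\Phi_1\cup\dots\cup\Phi_N$ transmits in all $N$ bands. The rest of the model is unchanged.

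**Corollary 3.** *If (3) holds and $N\ll\ell$, then*
$$
C_N^{\rm co}\sim\frac{N}{c_\alpha\kappa\ell^2},\qquad C_N^{\rm all}\sim\frac{N^2}{c_\alpha\kappa\ell^2},\qquad C_N\sim\frac{N^3}{c_\alpha\kappa\ell^2}.
$$

*Proof.* For co-located bands, use the one-band weights of Lemma 5. The right side of Lemma 2 consists of $N$ equal terms, which gives the upper bound. For the lower bound, repeat the one-band schedule of Proposition 1 in every band. This is feasible by (8).

The second deployment is co-located with site intensity $N$. Rescaling replaces $(\kappa,M)$ by $(\kappa/N,NM)$. These parameters satisfy (3) for one band, and $\ln(NM)/\ell\to1$. The same argument therefore applies. ∎

In this regime, switching off all but one randomly chosen band at each site multiplies the guaranteed throughput by $N$. This reverses the preference for universal reuse found for mean rate and mean load in [5], [6].

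### B. Scope of the results

The quantity $\kappa C_N/N$ is the traffic carried per BS. By Corollary 2, it is bounded away from zero in probability exactly when $N$ is at least of order $\ln M$. Once $N\gg\ln M\ln\ln M$, its leading term no longer involves $M$.

These results do not contradict the diminishing returns in [1]. Those are attributed to the limit of one band per user, which does not bind under (3).

All statements are limits in $\ln M$. No rate of convergence is proved, so they should not be read as numerical predictions for networks of practical size. The constant $c_\alpha$ is characterized by (5) but is not evaluated. At the two transitions in (1), only the order of the capacity is established.

## VII. Conclusions

The throughput that can be guaranteed to all users has been determined for a large, interference-limited Poisson network with dense static users and independently sited bands. It grows as $N^3$ for $N\ll\ln M$, then as $N^2$, and finally as $N\ln N$. In the cubic regime, one factor of $N$ comes from bandwidth, one from the smaller area of the worst common cell, and one from the better link rates within it. In that regime, every fixed load below capacity can be carried with order-optimal delay by a permanent assignment of users to bands.

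## Appendix I: Proof of Lemma 4

We omit the band index. Constants in $O(\cdot)$ depend only on $\alpha$. Let $z$ be the center of $S$, and let $\varrho\ge h$.

*Localization.* Cover $B(z,4\varrho)$ by $O(1)$ discs of radius $\varrho/2$. Except with probability $O(e^{-\pi\varrho^2/4})$, each contains a BS. Every point of $B(z,4\varrho)$ is then within distance $\varrho$ of a BS.

On this event, a cell $V$ meeting $S$ has its BS $b$ in $B(z,2\varrho)$. If $V$ extended beyond $B(b,\varrho)$, convexity would give a point of $V$ at a distance in $(\varrho,2\varrho]$ from $b$. That point would lie in $B(z,4\varrho)$, a contradiction. Hence
$$
V\subset B(b,\varrho)\subset B(z,3\varrho).
$$
Taking $9\varrho^2=y$ proves the bound on $A(S)$, because $\pi/36>1/20$.

From now on take $\varrho=2\sqrt y$. On every such cell,
$$
J\le T:=\sum_{v\in\Phi}\min\{1,(6\varrho/|v-z|)^\alpha\}.
$$
The Poisson exponential formula gives $\mathbb Ee^T\le e^{O(\varrho^2)}$. So $T=O(\varrho^2)$ except with probability $e^{-\varrho^2}$. The two exceptional events have total probability $O(e^{-\pi y})$.

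*Discretization.* The grid squares that meet $\partial V$ or $B(b,\sqrt{h\varrho})$ have total area $O(h\varrho)$. They contribute $O(h\varrho^3)$ to $Z(V)$.

Every other square meeting $V$ lies in its interior. On such a square, all distances to BSs exceed $\sqrt{h\varrho}$, so $J$ varies by a factor $1+O(\sqrt{h/\varrho})$. Let $U$ be the convex hull of these squares. It lies in the interior of $V$, and
$$
Z(V)\le\int_UJ+O\big(\varrho^4\sqrt{h/\varrho}\big).
$$
Since $\varrho^4=16y^2$, for large $y_\epsilon$ the inequality $Z(V)>c_\alpha y^2$ implies
$$
\int_UJ\ge c_\alpha(1-\epsilon/2)^2y^2. \tag{11}
$$

*Union bound.* The set $U$ is determined by the leftmost and rightmost selected squares in each of $O(\varrho)$ rows. There are thus $e^{O(\varrho\ln\varrho)}$ possibilities.

Fix $U$ and add a BS at a fixed point $b$. By Lemma 3 applied to $U-b$, the probability that $U$ lies in the interior of the cell of $b$ and satisfies (11) is at most $e^{-(1-\epsilon/2)y}$. Summing over $U$ and applying the Mecke formula to $b\in B(z,2\varrho)$ gives
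$$
\mathbb P(Y(S)>y)\le O(e^{-\pi y})+4\pi\varrho^2e^{O(\varrho\ln\varrho)}e^{-(1-\epsilon/2)y}.
$$
This is at most $e^{-(1-\epsilon)y}$ when $y_\epsilon$ is large. ∎

## Appendix II: Proof of Lemma 5

*A nearly extremal cell.* By (5) and dilation, there is an admissible pair with $H(f)<1$ and $G(U,f)>(1-\epsilon)c_\alpha$. For $\eta>0$, put
$$
F_\eta=\bigcup_{x\in U}B(x,|x|+\eta),\qquad O_\eta=B(0,1/\eta)\setminus F_\eta .
$$
Let $S_1,\dots,S_q$ be the squares of the grid of side $\eta$ that lie in $U\setminus B(0,\eta)$. For $y\in O_\eta$, define
$$
k_i(y)=\min_{x\in S_i}\Big(\frac{|x|-\eta}{|x-y|}\Big)^\alpha\le1,\qquad\text{and let}\qquad j_i=\int_{O_\eta}fk_i .
$$
As $\eta\downarrow0$, the sets $F_\eta$ decrease to $F(U)$. Fatou's lemma gives $\liminf\eta^2\sum_ij_i\ge G(U,f)$. We can therefore fix $\eta,\delta>0$ such that $F_\eta\subset B(0,1/\eta)$ and
$$
\eta^2\sum_ij_i>(1-\epsilon)c_\alpha,\qquad |F_\eta|+\int_{O_\eta}\varphi(f)<1-\delta. \tag{12}
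$$

*Its probability in one band.* Divide all lengths by $\sqrt s$. This leaves $J_n$ unchanged. The BS intensity becomes $s$, the user intensity becomes $\kappa s$, and the area of $Q$ becomes $M/s$. Consider two independent events for one band:

- $\mathcal E_1$: the set $F_\eta$ contains exactly one BS, and it lies in $B(0,\eta)$.
- $\mathcal E_2$: $\sum_{y\in\Phi\cap O_\eta}k_i(y)\ge(1-\epsilon)sj_i$ for every $i$.

The first has probability $s\pi\eta^2e^{-s|F_\eta|}$.

For the second, let $\tilde{\mathbb P}$ be the law of a PPP of intensity $sf$ on $O_\eta$. Under this law, the $i$th sum has mean $sj_i$ and variance at most $sj_i$. Hence $\tilde{\mathbb P}(\mathcal E_2)\to1$. The relative entropy of $\tilde{\mathbb P}$ with respect to the original law on $O_\eta$ is $s\int_{O_\eta}\varphi(f)$. The data processing inequality gives
$$
\tilde{\mathbb P}(\mathcal E_2)\ln\frac1{\mathbb P(\mathcal E_2)}\le s\int_{O_\eta}\varphi(f)+\ln2 .
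$$
By (12), $\mathbb P(\mathcal E_1\cap\mathcal E_2)\ge e^{-(1-\delta)s}$ for large $s$. On this event, one BS serves all of $U$, and $J\ge(1-\epsilon)sj_i$ on $S_i$.

*All bands together.* All $N$ bands realize this event with probability at least $e^{-(1-\delta)sN}=M^{-1+\delta}$. The event depends only on the BSs in $B(0,1/\eta)$. The rescaled square $Q$ contains order $M/s\ge M/\ell$ disjoint translates of this disc. So w.h.p. all bands realize the event in at least one translate.

Select the first such translate. The users are independent of this choice, so w.h.p. each translated square $S_i$ holds at least $(1-\epsilon)\kappa s\eta^2$ users. Let $\Psi'$ consist of the users in these squares, with $w=(1-\epsilon)sj_i$ on $S_i$. Then (12) gives the lemma with $a=(1-\epsilon)\max_ij_i$. ∎

## Appendix III: Lower Bound in Proposition 3

Fix a small $\epsilon>0$. Tile $Q$ by squares of area $m/N$, where $m/\ln^2N\to1$. Most users will be served by BSs in their own tile, and the others by many bands in turn.

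*Local links.* Call $b\in\Phi_n$ *clean* if
$$
I(b):=\sum_{y\in\Phi_n\setminus\{b\}}|y-b|^{-\alpha}\le N^{\epsilon\alpha/4}.
$$
The other BSs of its band are then at distance at least $N^{-\epsilon/4}$, far more than the tile diameter $\sqrt{2m/N}$. So $b$ is the nearest BS of its band throughout its tile, and there $J_n\le(8m/N)^{\alpha/2}I(b)$. By Lemma 1, its rate throughout the tile is at least $(1-\epsilon)\nu$ for large $N$.

Under the Palm law, split $I(b)$ at distance $u^{-1/\alpha}$. The probability of any BS in the inner part is $O(u^{-2/\alpha})$, and Markov's inequality bounds the outer part. This gives $\mathbb P(I(b)>u)=O(u^{-2/\alpha})$. Unclean BSs therefore have intensity $O(N^{-\epsilon/2})$ in each band.

*Remote links.* Choose a constant $d_0$ with $\mathbb E[r_n(0)\mathbf 1\{|b_n(0)|\le d_0\}]>(1-\epsilon)\bar r$. For a fixed $x$, the inequality
$$
\sum_nr_n(x)\mathbf 1\{|x-b_n(x)|\le d_0\}\ge(1-\epsilon)\bar rN \tag{13}
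$$
fails with probability exponentially small in $N$, by the lower-tail Chernoff bound for nonnegative i.i.d. variables. Since $N\gg\ell$ and $\kappa M\le M^2$, w.h.p. (13) holds for all users.

*Counting remote users.* Call a tile *sparse* if it holds fewer than $\sigma m$ BSs of all bands together. Call it *good* if it holds at least $(1-\epsilon)\sigma m$ clean BSs. Put $\mu=(1+\epsilon)\kappa m/N$. In each good tile, declare $\lceil\mu\rceil$ users *local*, or all users if there are fewer. Every other user is *remote*.

For each integer point $z$ within distance $d_0+1$ of $Q$, form a *block* from the tiles meeting $B(z,d_0+1)$. There are $O(M)$ blocks, each of bounded area and with $O(N/m)$ tiles. The users in any disc of radius $d_0$ lie in one block. For a given block, each of the following three bounds fails with probability at most $M^{-1-\epsilon}$. Their constants may depend on $\epsilon$ and $\sigma$.

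1. Tiles are sparse independently, with probability at most $e^{-m\varphi(\sigma)}$. Their number $X$ satisfies $\mathbb Ee^{m\varphi(\sigma)X}\le2^{O(N/m)}$. Hence
$$
m\varphi(\sigma)X\le(1+\epsilon)\ell+O(N/m).
$$

2. Let $\xi_n$ count the unclean BSs of band $n$ in the block. It is bounded by a Poisson variable of bounded mean, and $\mathbb P(\xi_n\ge1)=O(N^{-\epsilon/2})$. For fixed $\theta>0$, the Cauchy–Schwarz inequality gives $\mathbb Ee^{\theta\xi_n}\le1+O(N^{-\epsilon/4})$. Hence $\sum_n\xi_n\le2\ell/\theta+O(N^{1-\epsilon/4})$. A tile that is neither sparse nor good holds at least $\epsilon\sigma m$ unclean BSs. With $\theta=2/(\epsilon^2\sigma)$, the number $X'$ of such tiles satisfies
$$
mX'\le\epsilon\ell+O(N^{1-\epsilon/4}).
$$

3. For each tile $S$, we have $\mathbb E(1+\epsilon)^{(\Psi(S)-\mu)^+}\le1+\mathbb E(1+\epsilon)^{\Psi(S)-\mu}\le2$. Hence the total excess in the block satisfies
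$$
X'':=\sum_S(\Psi(S)-\mu)^+=O(\ell+N/m).
$$

A block holds at most $\mu(X+X')+X''$ remote users. We have $\varphi(\sigma)\le1$, $\kappa\gg N$ and $m\gg\nu$. So w.h.p. every block holds at most
$$
\mathcal N=\kappa\Big(\frac{1+4\epsilon}{\varphi(\sigma)K}+\frac\epsilon\nu\Big)
$$
remote users.

*The schedule.* Fix a target throughput $C$. A local user draws $C$ in equal parts from the clean BSs of its tile. A remote user takes the time fraction $C/((1-\epsilon)\bar rN)$ from each $b_n(x)$ within distance $d_0$. By (13), it receives at least $C$.

The total time used at a BS is at most
$$
\frac{\lceil\mu\rceil C}{(1-\epsilon)^2\sigma m\nu}+\frac{\mathcal NC}{(1-\epsilon)\bar rN}\le(1+O(\epsilon))\frac{\kappa C}N\Big(\frac1{\sigma\nu}+\frac1{\varphi(\sigma)\bar rK}\Big),
$$
where the constant in $O(\epsilon)$ depends only on $\alpha$ and the link model. Choose $C$ so that the right side equals one. Each user then occupies a total time $O(C)=O(N\nu/\kappa)$, which tends to zero by (3). The schedule satisfies (2), and $\epsilon$ is arbitrary. ∎
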